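# EXCEPTIONAL RIGHT-HAND SIDES OF THE EXTENDED GAUSS-SEIDEL METHOD FOR MULTI-VALUED MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allevi, Gnudi and Konnov proved convergence of a Gauss-Seidel method for mixed complementarity problems whose cost mapping is a sum of compositions of Z type outer mappings with diagonal monotone inner mappings. We ask for which right-hand sides in $\mathbb R^n$, $n\ge2$, a rate can be added to this result. If the outer mappings are Lipschitz and the choices left open by the method are made by a specified rule, convergence from a fixed feasible start is linear outside a *thin* set. This is a set in which every isotone Lipschitz curve has, at almost every moment, at least two zero velocity components. Conversely, for each bounded $\sigma$-compact thin set we construct a problem with a Lipschitz M-mapping for which linear convergence fails on the whole set, in any order of the coordinates. For $\alpha$-Hölder outer mappings, the same rule gives the error $O(k^{-\alpha\beta/(1-\alpha\beta)})$ outside a set of zero $(n-1+\beta)$-dimensional Hausdorff measure, where $\alpha,\beta\in(0,1]$ and $\alpha\beta<1$. An example shows that $O$ cannot be replaced by $o$.

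*Key words and phrases*: Mixed complementarity problem, Z-mappings, Gauss-Seidel algorithm, Rate of convergence, Lower bounds.

## 1. Introduction and Preliminaries

Complementarity problems with order monotonicity properties can be solved by adjusting one variable at a time, even when their data are discontinuous or multi-valued. We study how the speed of this process depends on the right-hand side. Let $n\ge2$, let

$$D=\{x\in\mathbb R^n\mid a_i\le x_i\le b_i,\ i=1,\dots,n\},\qquad -\infty<a_i<b_i\le+\infty,$$

and let $G$ be a multi-valued mapping from $D$ to $\mathbb R^n$. For $q\in\mathbb R^n$, the *mixed complementarity problem* MCP$(q)$ asks for $x^*\in D$ and $g^*\in G(x^*)$ such that

$$x_i^*>a_i\Rightarrow g_i^*\le q_i,\qquad x_i^*<b_i\Rightarrow g_i^*\ge q_i\qquad(i=1,\dots,n).\tag{1}$$

Vectors are compared componentwise, and $\|\cdot\|$ is the $\ell_1$ norm. We write $\mathbf 1=(1,\dots,1)$, and $d^i$ denotes $\mathbf 1$ with its $i$-th component replaced by zero.

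For single-valued M- and Z-mappings, monotone coordinate iterations were studied in [11, 15]. A Jacobi algorithm for mappings of the form

$$G=\sum_{s=1}^lF^{(s)}\circ H^{(s)},\tag{2}$$

with multi-valued Z type mappings $F^{(s)}$ and diagonal monotone mappings $H^{(s)}$, was given in [4]. Allevi, Gnudi and Konnov [3] constructed the corresponding Gauss-Seidel method, and under-relaxed methods were considered in [5].

The convergence theorem of [3] carries no rate. Geometric rates are known under M-matrix assumptions [6], and they follow from error bounds in minimization [7]. It is also a familiar principle that smooth complementarity problems are regular for generic data [13]. We know of no earlier description of the sets of right-hand sides on which Gauss-Seidel iterations for Z-mappings can be slow.

In this paper, we obtain three pairs of upper and lower bounds.

- For Lipschitz $F^{(s)}$, linear convergence can fail throughout a bounded $\sigma$-compact set if and only if this set is thin in the sense of Definition 3 (Theorems 1 and 4). For instance, it can fail on any bounded part of the hyperplane $q_1+q_2=0$, but not on a relatively open part of the hyperplane $q_1=0$.
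- For Lipschitz $F^{(s)}$ and any compact set, the number of iterations that can be forced at all its points simultaneously is determined by the lengths of its chains, up to constants and a logarithmic factor (Theorems 2 and 5).
- For Hölder $F^{(s)}$, we find the exact relation between a power rate and the Hausdorff measure of its exceptional set (Theorems 3 and 6).

The upper bounds concern a particular rule for the choices left open in [3], and Remark 1 shows that some rule is necessary. They require neither uniqueness of the solution nor further assumptions on $H^{(s)}$. The lower bounds hold for every rule and every order of the coordinates. Lemma 3 adapts the width functions of Alberti, Csörnyei and Preiss [1], which were introduced to construct non-differentiable Lipschitz functions; see also [2] and [8, Lemma 2.4].

## 2. Z-Mappings and Thin Sets

We first fix the terminology, following [3].

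**Definition 1.** A single-valued mapping $F$ is called

(a) *isotone* if $x\ge y$ implies $F(x)\ge F(y)$;

(b) a *Z-mapping* if $x\ge y$ and $x_i=y_i$ imply $F_i(x)\le F_i(y)$;

(c) an *M-mapping* if it is a Z-mapping and $F(x)\ge F(y)$ implies $x\ge y$.

**Definition 2.** A multi-valued mapping $F$ is called

(a) *quasi-diagonal* if $F(x)=\prod_iF_i(x)$, and *diagonal* if $F(x)=\prod_iF_i(x_i)$;

(b) *monotone* if $\langle f-f',x-y\rangle\ge0$ for all $f\in F(x)$ and $f'\in F(y)$;

(c) an *upper Z-mapping* if for $x\ge y$ and $f\in F(x)$ there is $f'\in F(y)$ with $f_i\le f_i'$ whenever $x_i=y_i$;

(d) a *K-mapping* if it is upper semicontinuous with nonempty convex compact values.

Throughout, $G$ has the form (2) and satisfies the assumptions of [3]. That is, each $H^{(s)}$ is a diagonal monotone K-mapping on $D$, and each $F^{(s)}$ is a quasi-diagonal upper Z- and K-mapping on a rectangle containing $H^{(s)}(D)$. Then

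$$f_i^{(s)}(h)=\max F_i^{(s)}(h)$$

defines a single-valued Z-mapping $f^{(s)}$, which is a selection of $F^{(s)}$. For $0<\alpha\le1$ we consider the condition

$(C_\alpha)$ *each $f^{(s)}$ is Hölder continuous with exponent $\alpha$ on compact sets.*

The test problems of [3] have affine outer mappings and so satisfy $(C_1)$.

We now introduce two ways of measuring sets of right-hand sides. An *ascending curve* is an isotone Lipschitz mapping from a compact interval to $\mathbb R^n$.

**Definition 3.** A set $E\subset\mathbb R^n$ is *thin* if, for every ascending curve $c$ and almost every $t\in c^{-1}(E)$, at least two components of $c'(t)$ vanish.

Subsets of thin sets are thin. A thin set meets each line parallel to $\mathbf 1$ or to some $d^i$ in a set of length zero. Hence thin Borel sets have Lebesgue measure zero, and the hyperplane $q_1=0$ is not thin. On the other hand, if $C\subset\mathbb R$ has measure zero, then $\{q\mid q_1+q_2\in C\}$ is thin, because $c_1'+c_2'=0$ almost everywhere on $(c_1+c_2)^{-1}(C)$. Thus a compact thin set can have Hausdorff dimension $n$.

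**Definition 4.** Let $r>0$. Points $q^1,\dots,q^N$ form an *$(i,r)$-chain* if $q^{j+1}\ge q^j+rd^i$ for $1\le j<N$. For a nonempty compact set $E$, we denote by $N(E,r)$ the largest number of points in an $(i,r)$-chain contained in $E$, taken over all $i$.

## 3. Rates of the Gauss-Seidel Algorithm for MCP

The auxiliary set of [3] for MCP$(q)$ is

$$Q(q)=\{x\in D\mid\exists g\in G(x):\ x_i<b_i\Rightarrow g_i\ge q_i\ \text{ for all }i\}.$$

Fix a starting point $\tilde x\in D$ and elements $\tilde h^{(s)}\in H^{(s)}(\tilde x)$, which we regard as part of the problem. They certify that $\tilde x\in Q(q)$ for all $q$ in

$$\Omega=\Big\{q\ \Big|\ \tilde x_i<b_i\Rightarrow q_i\le\sum_sf_i^{(s)}(\tilde h^{(s)})\ \text{ for all }i\Big\}.$$

If $D$ is bounded and $\tilde x=b$, then $\Omega=\mathbb R^n$.

The method of [3] maintains $x\in D$ and $h^{(s)}\in H^{(s)}(x)$. One iteration visits $i=1,\dots,n$ in turn. At index $i$, it replaces $x_i,h_i^{(1)},\dots,h_i^{(l)}$ by numbers that are not larger, so that some element of $\sum_sF_i^{(s)}(h^{(s)})$ satisfies the $i$-th condition in (1); see [3, (5)-(6)]. We call any sequence obtained in this way a *run*.

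To select a run, we use a variant of Minty's parametrization of a monotone graph [10]. For $t\in[a_i,\tilde x_i]$, let $\underline h_i(t),\overline h_i(t)\in\mathbb R^l$ have the components $\min H_i^{(s)}(t)$ and $\max H_i^{(s)}(t)$, except that $\overline h_i(\tilde x_i)$ has the components $\tilde h_i^{(s)}$. Let $\Gamma_i$ be the union of the straight segments joining $(t,\underline h_i(t))$ to $(t,\overline h_i(t))$.

By monotonicity, $\Gamma_i$ is totally ordered. By upper semicontinuity, both functions have the left limit $\underline h_i(t)$ at $t>a_i$ and the right limit $\overline h_i(t)$ at $t<\tilde x_i$, so the segments fill all jumps. Hence the sum of the coordinates maps $\Gamma_i$ one-to-one onto an interval. We can therefore parametrize $\Gamma_i$ by its $\ell_1$ length,

$$u_i\mapsto\big(x_i(u_i),h_i^{(1)}(u_i),\dots,h_i^{(l)}(u_i)\big),\qquad0\le u_i\le V_i,$$

with all components nondecreasing. Put $U=\prod_i[0,V_i]$ and $V=\sum_iV_i$, and exclude the trivial case $V=0$. Then

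$$g(u)=\sum_sf^{(s)}(h^{(s)}(u))\in G(x(u))$$

is a Z-mapping on $U$. Under $(C_\alpha)$ there is $L>0$ such that

$$|g_j(u)-g_j(v)|\le L\|u-v\|^\alpha\qquad(u,v\in U,\ j=1,\dots,n).$$

**Algorithm (Gauss-Seidel with greatest roots).** Start from $u=(V_1,\dots,V_n)$. In each iteration, for $i=1,\dots,n$ in turn, replace $u_i$ by

$$\max\{t\in[0,u_i]\mid t=0\ \text{ or }\ g_i(u_{-i},t)\le q_i\},\tag{3}$$

where $(u_{-i},t)$ is $u$ with its $i$-th component replaced by $t$. Let $x^k$ be the value of $x(u)$ after $k$ iterations.

If $G(x)=Ax+H(x)$ and $A$ has a positive diagonal, as in the first test of [3], each scalar subproblem has a unique solution. All runs then have the same iterates $x^k$.

For every $q\in\mathbb R^n$, set

$$\Lambda(q)=\{u\in U\mid u_j>0\Rightarrow g_j(u)\le q_j\ \text{ for all }j\}.$$

This set is compact and contains $0$. By the Z property it is closed under componentwise maxima, so it has a greatest element $u^*(q)$. The function

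$$S(q)=\|u^*(q)\|\in[0,V]$$

is isotone. It is also upper semicontinuous, since $\Lambda$ has a closed graph.

**Lemma 1.** *Let $(C_\alpha)$ hold and $q\in\Omega$. The algorithm generates a run which converges to the solution $x^*=x(u^*(q))$ of MCP$(q)$. Let $v^m$ be the value of $u$ after $m$ single updates, and let $\varepsilon_m=\|v^m-u^*(q)\|$. Then $\varepsilon_m$ is nonincreasing and $\|x^k-x^*\|\le\varepsilon_{nk}$. If $m\ge n$ and the $m$-th update concerns the index $i$, then*

$$\varepsilon_m\le S\big(q+L(\varepsilon_{m-n}-\varepsilon_m)^\alpha d^i\big)-S(q).\tag{4}$$

*Proof.* We claim that at all times

$$g_j(u)\ge q_j\quad\text{whenever }u_j<V_j\text{ or }\tilde x_j<b_j.\tag{5}$$

Initially this follows from $q\in\Omega$. Decreasing $u_i$ does not decrease $g_j$ for $j\ne i$. If $u_i$ strictly decreases to $t$, then $g_i(u_{-i},\cdot)>q_i$ on $(t,u_i]$, and continuity gives $g_i(u_{-i},t)\ge q_i$. This proves (5). By (3) and (5), the $i$-th condition in (1) holds after each update of $u_i$, so we have a run.

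Write $u^*=u^*(q)$. If $u\ge u^*$ and $u_i^*>0$, then $g_i(u_{-i},u_i^*)\le g_i(u^*)\le q_i$. Hence (3) preserves the inequality $u\ge u^*$. It follows that $\varepsilon_m=\|v^m\|-S(q)$ and $\|v^{m'}-v^m\|=\varepsilon_{m'}-\varepsilon_m$ for $m'\le m$.

Suppose $v_j^m>0$, and let $m'\in(m-n,m]$ be the last update of the index $j$. Then $g_j(v^{m'})\le q_j$, and so

$$g_j(v^m)\le q_j+L(\varepsilon_{m-n}-\varepsilon_m)^\alpha.$$

For $j=i$ we have $m'=m$, and the last term is not needed. Thus $v^m\in\Lambda(q+L(\varepsilon_{m-n}-\varepsilon_m)^\alpha d^i)$, which gives (4).

Since $\varepsilon_{m-n}-\varepsilon_m\to0$, upper semicontinuity of $S$ yields $\varepsilon_m\to0$. The limit $u^*$ belongs to $\Lambda(q)$ and satisfies (5), so $x(u^*)$ solves MCP$(q)$. Finally, $u\mapsto x(u)$ is nonexpansive. ■

We say that convergence is *linear* if $\|x^k-x^*\|=O(\rho^k)$ for some $\rho<1$. Unless they are displayed, the constants in such estimates may depend on $q$. The next proof uses almost everywhere differentiability of a monotone function of a parameter, in the spirit of Struwe's monotonicity trick [14].

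**Theorem 1.** *Let $(C_1)$ hold.*

(a) *There is a thin Borel set $E_G$ such that the algorithm converges linearly for all $q\in\Omega\setminus E_G$.*

(b) *Let $q^0\in\mathbb R^n$ and $\delta>0$. For all real $t$ outside a set of measure at most $\delta$, if $q=q^0+t\mathbf 1\in\Omega$, then*

$$\|x^k-x^*\|\le V\Big(1+\frac{\delta}{LV}\Big)^{-k}\qquad(k\ge0).$$

*Proof.* Put

$$M_i(q)=\sup_{r>0}\frac{S(q+rd^i)-S(q)}r,\qquad E_G=\{q\mid M_i(q)=\infty\ \text{ for all }i\}.$$

Rational $r$ suffice in the supremum, so $E_G$ is a Borel set. If $M_i(q)\le M<\infty$, then (4) gives

$$\varepsilon_m\le\frac{LM}{1+LM}\,\varepsilon_{m-n}\qquad(m\ge n,\ m\equiv i\bmod n),\tag{6}$$

and convergence is linear.

Let $c$ be an ascending curve. Both $c$ and the nondecreasing function $S\circ c$ have finite derivatives at almost every $t$. Take such a $t$, and suppose that $c'(t)$ has at most one zero component. Then there are $i$ and $\kappa>0$ with $c(t+\tau)\ge c(t)+\kappa\tau d^i$ for all small $\tau>0$. Hence

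$$S(c(t)+\kappa\tau d^i)-S(c(t))\le S(c(t+\tau))-S(c(t))=O(\tau).$$

As $S$ is bounded, $M_i(c(t))<\infty$, and $c(t)\notin E_G$. Therefore $E_G$ is thin.

For (b), we use the one-sided maximal inequality given by the rising sun lemma [12, Chapter I]. If $\varphi:\mathbb R\to[0,V]$ is nondecreasing, the set of $t$ with $\varphi(t+r)-\varphi(t)>Mr$ for some $r>0$ has measure at most $V/M$. Take $\varphi(t)=S(q^0+t\mathbf 1)$ and $M=V/\delta$. Outside this set we have $M_n(q)\le M$, and (6) with $i=n$ gives the estimate. ■

**Theorem 2.** *Let $(C_1)$ hold, let $E\subset\Omega$ be nonempty and compact, and put $N=N(E,r)$ for some $r>0$. Then there is $q\in E$ for which the algorithm satisfies*

$$\|x^k-x^*\|\le\frac VN+V\Big(1+\frac{Nr}{LV}\Big)^{-(k-1)}\qquad(k\ge1).$$

*Proof.* Take an $(i,r)$-chain $q^1,\dots,q^N$ in $E$. Put $S_j=S(q^j)$ for $j\le N$ and $S_j=V$ for $j>N$. The number $S_j-jV/N$ is at least $-V/N$ for $j=1$ and at most $-V/N$ for $j>N$. Hence it attains its maximum at some $j\le N$.

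Set $q=q^j$. For each integer $p\ge0$ we have $S(q+prd^i)\le S_{j+p}\le S(q)+pV/N$. Consequently,

$$S(q+\tau d^i)-S(q)\le\frac VN\Big(1+\frac\tau r\Big)\qquad(\tau\ge0).$$

By (4), for $m\ge n$ with $m\equiv i\bmod n$,

$$\varepsilon_m-\frac VN\le\Big(1+\frac{Nr}{LV}\Big)^{-1}\Big(\varepsilon_{m-n}-\frac VN\Big).$$

Apply this for $m=i+n,\dots,i+(k-1)n$, and use $\varepsilon_{nk}\le\varepsilon_{i+(k-1)n}$. ■

Below, $\mathcal H^p$ denotes the $p$-dimensional Hausdorff measure.

**Theorem 3.** *Let $\alpha,\beta\in(0,1]$, $\alpha\beta<1$ and $\gamma=\alpha\beta/(1-\alpha\beta)$. Under $(C_\alpha)$, the algorithm satisfies $\|x^k-x^*\|=O(k^{-\gamma})$ for all $q\in\Omega$ outside a set of $\mathcal H^{n-1+\beta}$ measure zero.*

*Proof.* Let $B$ be the set of $q$ for which

$$\limsup_{r\downarrow0}r^{-\beta}\big(S(q+r\mathbf 1)-S(q)\big)=\infty.$$

Take $q\in\Omega\setminus B$ and put $e_k=\varepsilon_{nk}$. We may assume that all $e_k$ are positive. Since $1/(\alpha\beta)=1+1/\gamma$, inequality (4) gives $e_{k-1}-e_k\ge\kappa e_k^{1+1/\gamma}$ with some $\kappa>0$. If $e_k\ge e_{k-1}/2$, then

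$$e_k^{-1/\gamma}-e_{k-1}^{-1/\gamma}\ge\gamma^{-1}(e_{k-1}-e_k)e_{k-1}^{-1-1/\gamma}\ge\kappa\gamma^{-1}2^{-1-1/\gamma}.$$

Otherwise the left side is at least $(2^{1/\gamma}-1)V^{-1/\gamma}$. Summation yields $e_k=O(k^{-\gamma})$.

It remains to estimate the measure of a bounded subset $B_0$ of $B$. Fix $M>0$ and $\delta\in(0,1)$. For each $q\in B_0$, choose $r<\delta$ with $S(q+r\mathbf 1)-S(q)\ge Mr^\beta$, and consider the cube $q+[-2r,2r]^n$. By the $5r$-covering lemma [9, Chapter 2], there is a countable disjoint subfamily of these cubes whose fivefold enlargements cover $B_0$. Denote its data by $(q^j,r_j)$.

Label the lines parallel to $\mathbf 1$ by their intersections with the hyperplane $q_n=0$. Suppose such a line contains a point $p\in q^j+[-r_j,0]^n$. Then the segment from $p$ to $p+2r_j\mathbf 1$ lies in the $j$-th cube, and $S$ increases along it by at least $Mr_j^\beta$. For each $j$, the labels of these lines have $(n-1)$-dimensional measure at least $r_j^{n-1}$. All these labels lie in a bounded set depending only on $B_0$.

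The cubes are disjoint, and the total increase of $S$ on a line is at most $V$. Integration over the labels therefore gives

$$M\sum_jr_j^{n-1+\beta}\le C,$$

where $C$ is independent of $M$ and $\delta$. Letting $\delta\to0$ and then $M\to\infty$, we obtain $\mathcal H^{n-1+\beta}(B_0)=0$. ■

**Remark 1.** Theorem 1 does not hold for arbitrary runs. Let $J$ be the subdifferential of $\max\{t,0\}$, let $D=[-1,3]^3$ and $\tilde x=b$, and put

$$G(x)=\{(h+h',\ x_2^3+x_2-x_3-h,\ x_3-x_2)\mid h,h'\in J(x_1)\}.$$

This mapping has the form (2) with three linear outer mappings. For any $q$ near $(1,-\frac12,0)$, a run may choose $x_1=0$, $h=-q_2-q_3$ and $h'=q_1-h$, and keep these values. Then $x_2^1>0$ and $x_2^{k+1}+(x_2^{k+1})^3=x_2^k$ for $k\ge1$. Thus $x_2^k\sim(2k)^{-1/2}$ on an open set of right-hand sides.

## 4. Examples of Slow Convergence

In this section $D=[-1,3]^n$ and $\tilde x=b$, so that $\Omega=\mathbb R^n$. The examples apply to the following class of processes.

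**Definition 5.** A *descent sequence* for $q$ is a nonincreasing sequence $\{y^m\}\subset Q(q)$ with $y^0=\tilde x$, whose consecutive terms differ in at most one component.

Every run, recorded after each single update, is a descent sequence. Indeed, an update establishes the $i$-th inequality required in $Q(q)$ and does not decrease $\sum_sf_j^{(s)}(h^{(s)})$ for $j\ne i$. This remains true for any order of the indices, including adaptive and random orders. It also covers Jacobi iterations, if their new components are inserted one at a time.

We first show that (4) has a counterpart in the opposite direction, with an arbitrary continuous isotone function in place of $S$.

**Lemma 2.** *Let $X:\mathbb R^n\to[0,1]$ be continuous and isotone, and put*

$$\omega_q(r)=\min_iX(q+rd^i)-X(q).$$

*Then $p\mapsto p+X(p)\mathbf 1$ is a bijection of $\mathbb R^n$, and its inverse $G$ is a Lipschitz M-mapping. For $q\in[0,1]^n$, MCP$(q)$ has a unique solution $x^*$. For each descent sequence there are numbers $\eta_0\ge\eta_1\ge\dots\ge0$ such that*

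$$y^m-x^*\ge\eta_m\mathbf 1,\qquad\eta_0\ge\omega_q(1),\qquad\eta_{m+1}\ge\omega_q(\eta_m-\eta_{m+1}).\tag{7}$$

*Proof.* The function $\xi\mapsto\xi-X(x-\xi\mathbf 1)$ is continuous and strictly increasing, and it has a unique zero $\xi(x)\in[0,1]$. Hence the inverse exists, and

$$G(x)=x-\xi(x)\mathbf 1,\qquad\xi(x)=X(G(x)).$$

The defining equation shows that $\xi$ is isotone and that $\xi(x+\tau\mathbf 1)\le\xi(x)+\tau$ for $\tau\ge0$. So $\xi$ is 1-Lipschitz in the maximum norm. Thus $G$ is a Lipschitz Z-mapping with an isotone inverse.

If $x_i=3$, then $G_i(x)\ge2>q_i$. If $x_i=-1$, then $G_i(x)\le-1<q_i$. Therefore the only solution is $x^*=q+X(q)\mathbf 1$, and $Q(q)=\{x\in D\mid G(x)\ge q\}$.

Put $p^m=G(y^m)\ge q$ and

$$\eta_m=\xi(y^m)-X(q)=X(p^m)-X(q).$$

These numbers are nonnegative and nonincreasing. We have $y^m-x^*=p^m-q+\eta_m\mathbf 1$ and $p^0\ge q+\mathbf 1$, which gives the first two inequalities in (7).

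Suppose that $y^{m+1}$ and $y^m$ agree outside the index $i$. Then $p_j^{m+1}=p_j^m+\eta_m-\eta_{m+1}$ for $j\ne i$. Hence $p^{m+1}\ge q+(\eta_m-\eta_{m+1})d^i$, and applying $X$ gives the third inequality. ■

These mappings have the form (2) with $l=1$ and $H^{(1)}=I$. Whatever $X$ is, we have $V=8n$ and can take $L=1$.

We next construct isotone functions which are steep on a given thin set. We denote by $K_\delta$ the closed $\delta$-neighborhood of a set $K$.

**Lemma 3.** *Let $K$ be compact and thin, let $1\le i\le n$, and let $\varepsilon>0$. There are a continuous isotone function $W:\mathbb R^n\to[0,\varepsilon]$ and $r_0>0$ such that*

$$W(q+rd^i)-W(q)\ge r\qquad(q\in K,\ 0\le r\le r_0).$$

*Proof.* Put $\lambda(v)=\min_{j\ne i}v_j$. For an ascending curve $c$, define

$$I_\delta(c)=\int_{c^{-1}(K_\delta)}\lambda(c'(t))\,dt.$$

This quantity is invariant under reparametrization and additive under concatenation. We claim that $\sup_cI_\delta(c)\le\varepsilon$ for some $\delta>0$.

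Otherwise there are curves $c_m$ with $I_{1/m}(c_m)>\varepsilon$. Truncate their components so that they stay in a fixed cube containing $K_1$ in its interior; this does not change the integrals. The curves are isotone, so their lengths are now uniformly bounded. Parametrized on $[0,1]$ proportionally to length, they are uniformly Lipschitz. Passing to a subsequence, we may assume that $c_m$ converges uniformly to an ascending curve $c$, and that $c_m'\to c'$ weakly* in $L^\infty$.

Choose a measurable index $j(t)\ne i$ with $\lambda(c'(t))=c'_{j(t)}(t)$. Fix $\delta>0$. For large $m$ we have $c_m^{-1}(K_{1/m})\subset c^{-1}(K_\delta)$, and therefore

$$\varepsilon\le\int_{c^{-1}(K_\delta)}(c_m')_{j(t)}(t)\,dt\ \longrightarrow\ \int_{c^{-1}(K_\delta)}\lambda(c'(t))\,dt.$$

Letting $\delta\to0$, we get $\varepsilon\le\int_{c^{-1}(K)}\lambda(c'(t))\,dt$. Since $K$ is thin, this integral is zero. The contradiction proves the claim.

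With $\delta$ from the claim, let $W_0(p)$ be the supremum of $I_\delta(c)$ over ascending curves which end at a point not exceeding $p$. Then $W_0$ has values in $[0,\varepsilon]$. It is isotone, and hence Lebesgue measurable. If the segment from $p$ to $p+rd^i$ lies in $K_\delta$, we can prolong each of these curves first to $p$ and then along the segment. This gives

$$W_0(p+rd^i)\ge W_0(p)+r.$$

Let $W(p)$ be the mean of $W_0$ over the ball of radius $\delta/2$ centered at $p$. It has the required properties with $r_0=\delta/(2n)$. ■

**Theorem 4.** *Let $E\subset[0,1]^n$ be thin and $\sigma$-compact. There is a single-valued Lipschitz M-mapping $G$ such that, for every $q\in E$, MCP$(q)$ has a unique solution $x^*$ and every descent sequence satisfies*

$$\lim_{m\to\infty}\|y^m-x^*\|^{1/m}=1.$$

*Proof.* Write $E$ as an increasing union of compact sets $K^\nu$, $\nu\ge1$. Let $W_{\nu,i}$ be given by Lemma 3 for $K^\nu$, the index $i$ and $\varepsilon=2^{-\nu}/n$. Then $X=\sum_{\nu,i}W_{\nu,i}$ is continuous and isotone, with values in $[0,1]$. Each $q\in E$ lies in all but finitely many $K^\nu$, so

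$$\omega_q(r)/r\to\infty\qquad(r\downarrow0).\tag{8}$$

In particular, $\omega_q(r)>0$ for all $r>0$.

Take $G$ from Lemma 2 and put $\tau_m=\eta_m-\eta_{m+1}$. By (7), $\eta_0>0$, and at each step either $\eta_{m+1}=\eta_m$ or $\eta_{m+1}\ge\omega_q(\tau_m)>0$. Thus all $\eta_m$ are positive. Since $\tau_m\to0$, relations (7) and (8) give $\tau_m/\eta_{m+1}\to0$. Hence $\eta_m/\eta_{m+1}\to1$ and $\eta_m^{1/m}\to1$. The result follows from $n\eta_m\le\|y^m-x^*\|\le4n$. ■

Together with Theorem 1, this describes the exceptional sets, as well as the random right-hand sides that avoid them.

**Corollary 1.** (a) *Let $E\subset\mathbb R^n$ be bounded and $\sigma$-compact. There is a problem satisfying $(C_1)$, with $E\subset\Omega$, on which the algorithm converges linearly for no $q\in E$, if and only if $E$ is thin.*

(b) *Let $\mu$ be a Borel probability measure on $\mathbb R^n$. The algorithm converges linearly for $\mu$-almost every $q\in\Omega$ on each problem satisfying $(C_1)$, if and only if $\mu$ vanishes on all compact thin sets.*

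*Proof.* The substitution $q\mapsto\kappa q+q^0$, $G\mapsto\kappa G+q^0$ with $\kappa>0$ preserves thinness and runs. Hence Theorem 4 extends to all bounded $\sigma$-compact thin sets. With Theorem 1(a), this proves (a) and the necessity in (b). If $\mu$ vanishes on compact thin sets, then $\mu(E_G)=0$ by inner regularity, which proves the sufficiency. ■

For example, adding one random number with a density to $n-1$ components of $q$ ensures linear convergence almost surely on $\Omega$. No perturbation confined to $n-2$ fixed components does so for all problems. We do not settle whether (a) extends to all bounded Borel sets.

The next example is the counterpart of Theorem 2.

**Theorem 5.** *Let $E\subset[0,1]^n$ be nonempty and compact, let $0<r\le1$, and put $N=N(E,r)$. There is a mapping $G$ as in Lemma 2 such that, for every $q\in E$ and every descent sequence,*

$$\|y^m-x^*\|\ge\frac1N-nmr\qquad(m\ge0).$$

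*Proof.* A limit of $(i,r)$-chains is an $(i,r)$-chain. By compactness, $N(E_\delta,r)=N$ for some $\delta>0$. Let $W_i(p)$ be the largest number of points in an $(i,r)$-chain in $E_\delta$ whose last point does not exceed $p-rd^i$, and let $W_i(p)=0$ if there is no such chain. This height function is isotone and bounded by $N$. Appending $p$ to a chain shows that

$$W_i(p+rd^i)\ge W_i(p)+1\qquad(p\in E_\delta).$$

Let $X(p)$ be the mean of $(nN)^{-1}\sum_iW_i$ over the ball of radius $\delta$ centered at $p$, and apply Lemma 2. For $q\in E$ we have $\omega_q(r)\ge1/(nN)$. By (7), $\eta_0\ge1/(nN)$, and at each step either $\eta_{m+1}\ge1/(nN)$ or $\eta_m-\eta_{m+1}<r$. Hence $\eta_m\ge1/(nN)-mr$, and the estimate follows. ■

For fixed $n$, $L$ and $V$, Theorem 2 gives the accuracy $2V/N$ at some point of such a set $E$ within $O(1+(Nr)^{-1}\log N)$ iterations. In the problem of Theorem 5, the accuracy $1/(2N)$ requires at least $1/(2nNr)$ updates at every point of $E$. Taking $E=\{t\mathbf 1\mid0\le t\le2\delta\}$ and $r=2\delta$ also shows that the order $1/\delta$ of the iteration count in Theorem 1(b) cannot be reduced.

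Finally, we show that Theorem 3 is sharp for all values of its parameters.

**Theorem 6.** *Let $\alpha,\beta,\gamma$ be as in Theorem 3. There are a problem satisfying $(C_\alpha)$ and a set $B$ with $\mathcal H^{n-1+\beta}(B)>0$ such that, for every $q\in B$, MCP$(q)$ has a unique solution $x^*$ and every descent sequence satisfies*

$$\limsup_{m\to\infty}m^\gamma\|y^m-x^*\|>0.$$

*If $\alpha=1$, then $G$ is the sum of a linear Z-mapping and a diagonal monotone K-mapping. If $\beta=1$, then $G$ is single-valued.*

*Proof.* Let $0<\theta\le1$ and $\rho=2^{-1/\theta}$. For a non-dyadic $t\in(0,1)$ with binary digits $t_1,t_2,\dots$, put

$$P_\theta(t)=(1-\rho)\sum_{j\ge1}t_j\rho^{j-1}.$$

At dyadic $t\in(0,1)$, let $P_\theta(t)$ be the segment between the one-sided limits. Outside $(0,1)$, put $P_\theta(t)=t$. Then $P_\theta$ is a strictly increasing K-mapping. Its inverse $\varphi_\theta$ is single-valued, nondecreasing and locally $\theta$-Hölder. On $[0,1]$ it is the Cantor function with ratio $\rho$ if $\theta<1$, and the identity if $\theta=1$. The definition gives the following property.

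$(*)$ *The image under $P_\theta$ of an open dyadic subinterval of $(0,1)$ of length $2^{-\nu}$ has diameter at most $2^{-\nu/\theta}$.*

Define

$$G_1(x)=P_\beta(x_1)+\varphi_\alpha(x_1-x_2),\qquad G_2(x)=-\varphi_\alpha(x_1-x_2),\qquad G_j(x)=x_j\quad(j\ge3).$$

This is the sum of a locally $\alpha$-Hölder Z-mapping and the diagonal mapping $P_\beta(x_1)\times\{0\}^{n-1}$. So it has the form (2), satisfies $(C_\alpha)$, and has the stated form when $\alpha=1$ or $\beta=1$.

Consider the right-hand sides

$$q=(P_\beta(w)+t,\ -t,\ q_3,\dots,q_n),\tag{9}$$

where $w,t,q_3,\dots,q_n\in(0,1)$ and $w,t$ are non-dyadic. Put $z=P_\alpha(t)$. For $x\in Q(q)$ there is $h\in P_\beta(x_1)$ with

$$t-\big(h-P_\beta(w)\big)\le\varphi_\alpha(x_1-x_2)\le t.\tag{10}$$

These are the inequalities in the definition of $Q(q)$; the first holds automatically when $x_1=3$, and the second when $x_2=3$. From (10) we get

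$$x_1\ge w,\qquad x_1-x_2\le z,\tag{11}$$

and so $x_1,x_2>-1$. At a solution, both inequalities in (10) are therefore equalities. Hence the unique solution is $x^*=(w,w-z,q_3,\dots,q_n)$.

For an integer $\nu\ge1$ put $\nu'=\lfloor\nu/\beta\rfloor$. Call $\nu$ *good* if the binary digits of $w$ and $t$ satisfy $w_{\nu+1}=0$ and $t_{\nu'}=1$. For a good $\nu$, set

$$\varepsilon=2^{-\nu-1},\qquad\sigma=4^{1/\alpha}2^{-\nu/(\alpha\beta)}.$$

Then $[w,w+\varepsilon]$ lies in an open dyadic interval of length $2^{-\nu}$, and $[t-2^{-\nu'},t]$ lies in one of length $2^{-(\nu'-1)}$.

Let $x\in Q(q)$ and $x_1\le w+\varepsilon$. By $(*)$, we have $h-P_\beta(w)\le2^{-\nu/\beta}\le2^{-\nu'}$. Now (10) and a second application of $(*)$ give

$$x_1-x_2\ge z-2^{-(\nu'-1)/\alpha}\ge z-\sigma.\tag{12}$$

Consider a step of a descent sequence which changes the first component and ends with this component at most $w+\varepsilon$. Applying (11) before the step and (12) after it, we see that its length is at most $\sigma$. By induction, $y_1^m\ge w+\varepsilon-m\sigma$ for all $m$. Thus

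$$\|y^m-x^*\|\ge2^{-\nu-2}\qquad\text{for }m=\lfloor\varepsilon/(2\sigma)\rfloor=\lfloor4^{-1-1/\alpha}\,2^{\nu/\gamma}\rfloor.$$

If infinitely many $\nu$ are good, this proves the required lower bound.

Let $B$ consist of the vectors (9) with infinitely many good $\nu$. The map $\nu\mapsto\nu'$ is injective. For uniformly distributed $(w,t)$, the events that $\nu$ is good are therefore independent, and each has probability $1/4$. So almost surely infinitely many of them occur. Consequently, the map

$$q\mapsto(\varphi_\beta(q_1+q_2),-q_2,q_3,\dots,q_n)$$

takes $B$ onto a subset of full measure in the unit cube. It takes each subset of $B$ of diameter $r$ into a box of volume at most $Cr^{n-1+\beta}$. Every countable cover of $B$ by sets of diameters $r_j$ thus satisfies $\sum_jr_j^{n-1+\beta}\ge1/C$, and $\mathcal H^{n-1+\beta}(B)>0$. ■

With $\alpha=1$, Theorem 6 shows that the bound of Theorem 3 is attained by a Z-matrix plus a diagonal monotone term, the form used for the experiments in [3]. With $\beta=1$, it shows that $(C_1)$ in Theorem 1 cannot be replaced by $(C_\alpha)$ for any $\alpha<1$. Under that condition, the best rate that can be guaranteed for almost every right-hand side is $O(k^{-\alpha/(1-\alpha)})$.
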